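# Convex Bandits via Secant Lines: A Short Proof of the Cano–Neu Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit Convex Optimisation (BCO) asks a player to minimise a changing convex loss while seeing one function value per round. Cano and Neu proposed estimating the slope from two consecutive rounds, and bounded the regret on an interval by the deviation between the paired losses. Their analysis passes through averaged, smoothed and linearly corrected losses. We give a shorter proof that replaces all three by the line through the two points the player may query. This line describes the feedback exactly, so the only approximation is made at the comparator. The proof uses no derivative, smoothing integral or imported regret bound. It gives the full theorem with slightly smaller constants.

## I. Introduction

In Bandit Convex Optimisation, a player repeatedly selects a point and pays the value of an unknown convex function there. The payment is all that the player learns, so a gradient method must recover slopes from function values. This is easy when the same function can be evaluated twice. In a wireless network, however, conditions may change between one measurement and the next.

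Motivated by LTE/WiFi coexistence, Cano and Neu [1] showed that the two evaluations may come from different rounds, provided that their order is random. Their main theorem bounds the interval regret of the resulting algorithm, OGD-SeMP, and their other guarantees are derived from it.

This article gives an elementary proof of that theorem. In each round the algorithm plays one of only two points, so it cannot distinguish the loss from the secant line through them. In terms of these lines, its gradient estimate is an average of two slopes plus a random sign times a difference of two heights. The mean and second moment can both be read off from this identity, and the rest is the expansion of a square.

Section II presents the setting, earlier work, the algorithm and the theorem. Section III compares the two arguments. The complete proof is in the Appendix.

## II. Bandit Convex Optimisation

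As in [1], the decision set is an interval $\mathcal K=[A,B]$ of length $D$, and the horizon $T$ is even. The environment fixes convex losses $f_1,\dots,f_T:\mathcal K\to\mathbb R$. In round $t$:

- the player selects $x_t\in\mathcal K$;
- the player pays and observes $f_t(x_t)$.

Performance over rounds $s,\dots,r$ is measured by the *interval regret*

$$R_{[s,r]}=\sum_{t=s}^r f_t(x_t)-\min_{x\in\mathcal K}\sum_{t=s}^r f_t(x),$$

and we write $R_T=R_{[1,T]}$.

Flaxman et al. [3] and Kleinberg [4] supplied one-point gradient estimates to the Online Gradient Descent of Zinkevich [2]. Agarwal et al. [5] obtained $O(\sqrt T)$ regret with two queries per round. For Lipschitz losses, the usual analysis follows [3] and treats the estimate as a stochastic gradient of a smoothed loss. Smoothing is also used in Shamir's streamlined two-point analysis [6], in the treatment of adversarial noise by Akhavan et al. [7], and in the work of Zhang et al. [8] on a different estimator built from consecutive rounds. These papers study other algorithms or feedback models. The only earlier proof of Theorem 1 that we know is the one in [1].

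The individual ingredients of our proof are known. That a secant bounds a convex function from below outside its interpolation interval is classical, and this is the basis of the derivative-free methods of Larson et al. [9] and Orseau and Hutter [10]. Random perturbations are used to cancel arbitrary disturbances by Granichin [11], and the corresponding cancellation in the second moment appears in [7, Lemma 4]. Telescoping squared distances is the standard argument of [2]. Our contribution is to arrange these facts so that no smoothed loss is needed.

### A. Online Gradient Descent with Sequential Multi-Point Gradient Estimates

We need only one hypothesis besides convexity.

**Assumption 1.** *Every loss satisfies $|f_t(x)-f_t(y)|\le G|x-y|$ for all $x,y\in\mathcal K$.*

In [1] the losses are also required to take values in $[0,C]$. The proof below does not use this.

Let $\mathcal K_\delta=[A+\delta,B-\delta]$, and let $\Pi$ map a real number to the nearest point of $\mathcal K_\delta$.

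> **Algorithm 1: OGD-SeMP [1], with constant parameters**
>
> Fix $\eta>0$, $\delta\in(0,D/2)$ and $y_0\in\mathcal K_\delta$. For $k=0,1,\dots$, with $t=2k+1$:
>
> 1. Draw an independent uniform sign $\varepsilon_k\in\{-1,1\}$.
> 2. Play $x_t=y_k+\varepsilon_k\delta$, and then $x_{t+1}=y_k-\varepsilon_k\delta$.
> 3. Form $\tilde g_k=\bigl(f_t(x_t)-f_{t+1}(x_{t+1})\bigr)/(2\varepsilon_k\delta)$.
> 4. Move to $y_{k+1}=\Pi(y_k-\eta\tilde g_k)$.

### B. Analysis

For odd $s<r$, put $s'=(s-1)/2$, $r'=(r-1)/2$ and $\Delta=r-s$. The instantaneous and total deviations of [1] are

$$\alpha_k=\sup_{x\in\mathcal K}|f_{2k+1}(x)-f_{2k+2}(x)|,\qquad L_{[s,r]}=\sum_{k=s'}^{r'}\alpha_k^2 .$$

**Theorem 1.** *Under Assumption 1, for every $\eta>0$, every $\delta\in(0,D/2)$ and all odd $s<r$, OGD-SeMP satisfies*

$$\mathbb E\bigl[R_{[s,r]}\bigr]\le \frac{D^2}{\eta}+\frac{\eta G^2\Delta}{2}+\frac{\eta L_{[s,r]}}{4\delta^2}+3\delta G\Delta+GD. \tag{1}$$

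*In particular, the bound of* [1, Theorem 1] *holds:*

$$\mathbb E\bigl[R_{[s,r]}\bigr]\le \frac{2D^2}{\eta}+\eta G^2\Delta+\frac{\eta L_{[s,r]}}{4\delta^2}+4\delta G\Delta. \tag{2}$$

We prove this in the Appendix. One choice of parameters then covers the three kinds of environment studied in [1].

**Corollary 1.** *Let Assumption 1 hold, and suppose that $\sum_{k<T/2}\alpha_k^2\le\Lambda$, where $0<\Lambda<(GDT/4)^2$. With*

$$\delta=\Lambda^{1/4}\sqrt{\frac{D}{GT}},\qquad \eta=D\left(\frac{G^2T}{2}+\frac{\Lambda}{4\delta^2}\right)^{-1/2},$$

*we have $\mathbb E[R_T]\le GD(\sqrt{2T}+1)+4\Lambda^{1/4}\sqrt{GDT}$.*

To see this, append two zero losses and apply (1) on $[1,T+1]$. The first three terms total at most $GD\sqrt{2T}+D\sqrt\Lambda/\delta$, and it remains to substitute $\delta$. For fixed $G$, $D$ and $C$, the corollary gives:

- $O(T^{3/4})$ for arbitrary losses with values in $[0,C]$, using $\Lambda=C^2T/2$;
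- $O(N^{1/4}\sqrt T)$ if such losses change at most $N\ge1$ times, using $\Lambda=NC^2$;
- $O(\sqrt T+\sqrt\alpha\,T^{3/4})$ if every $\alpha_k\le\alpha$, using $\Lambda=\alpha^2T/2$.

Our convention that the losses are fixed in advance is implicit in [1], where $\mathbb E[\tilde g_k]$ is computed with the same two losses for both signs. Random losses independent of the signs are covered by conditioning.

The theorem is false if the losses may react to the signs. On $[0,1]$, take $y_0=1/2$, $f_{2k+1}(x)=1+x$ and $f_{2k+2}(x)=1+x+2\varepsilon_k\delta$. Every $\tilde g_k$ vanishes, so the regret is at least $\Delta/2$. But $\alpha_k=2\delta$, so the right side of (2) is $O(\sqrt\Delta)$ when $\eta=\delta=\Delta^{-1/2}$.

## III. Final Remarks

The proof in [1] averages each pair of losses, smooths the average and differentiates it. It then adds a random correction so that the analysis of [2] applies. Three further comparisons lead back to the regret: from smoothed to unsmoothed losses, from centres to played points, and from $\mathcal K_\delta$ to $\mathcal K$. Rewriting that proof in the style of [6] or [7] removes the correction, but keeps the smoothing lemma and the three comparisons.

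With secants, nothing is smoothed and there is no error at the played points. The single inequality (3) handles both the curvature of the loss and the boundary of $\mathcal K$. The single identity (5) replaces the separate calculations of the mean and the size of $\tilde g_k$.

This identity also justifies the stated constant in the deviation term. In passing from pairs to rounds, the arXiv text of [1] doubles $D^2/\eta$ but not the accompanying sum of squared gradient bounds. When both are doubled, its calculation gives $\eta L_{[s,r]}/(2\delta^2)$. Squaring (5) instead produces a cross term of mean zero, which gives $\eta L_{[s,r]}/(4\delta^2)$ as claimed.

## Appendix: The proof of Theorem 1

Fix a minimiser $x^*$ of $\sum_{t=s}^r f_t$ over $\mathcal K$ and put $u=\Pi(x^*)$, so that $|u-x^*|\le\delta$. For $t\in\{2k+1,2k+2\}$, let

$$\ell_t(x)=a_t+m_t(x-y_k)$$

be the line that agrees with $f_t$ at $y_k\pm\delta$. Then $|m_t|\le G$, and $a_t$ is the average of the two values $f_t(y_k\pm\delta)$. Both coefficients are determined by $y_k$, which is independent of $\varepsilon_k$. In particular, $\mathbb E[f_t(x_t)]=\mathbb E[a_t]$.

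By convexity, $\ell_t\le f_t$ on $\mathcal K\setminus(y_k-\delta,y_k+\delta)$. The points $u\pm\delta$ lie in $\mathcal K$ and are $2\delta$ apart, so one of them, say $v$, belongs to this set. Hence

$$\ell_t(u)\le \ell_t(v)+G\delta\le f_t(v)+G\delta\le f_t(x^*)+3G\delta. \tag{3}$$

Substituting $\ell_t(u)=a_t-m_t(y_k-u)$ and taking expectations gives

$$\mathbb E[f_t(x_t)]-f_t(x^*)\le\mathbb E[m_t(y_k-u)]+3G\delta. \tag{4}$$

Now let $t=2k+1$. The two observed losses are $a_t+\varepsilon_k\delta m_t$ and $a_{t+1}-\varepsilon_k\delta m_{t+1}$, so

$$\tilde g_k=\frac{m_t+m_{t+1}}{2}+\varepsilon_k\,\frac{a_t-a_{t+1}}{2\delta}. \tag{5}$$

The two summands are at most $G$ and $\alpha_k/(2\delta)$ in absolute value. Since $u\in\mathcal K_\delta$, we have $(y_{k+1}-u)^2\le(y_k-u-\eta\tilde g_k)^2$. Insert (5) and expand. The terms linear in $\varepsilon_k$ have mean zero, so $V_k=\mathbb E[(y_k-u)^2]$ satisfies

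$$\mathbb E\bigl[(m_t+m_{t+1})(y_k-u)\bigr]\le\frac{V_k-V_{k+1}}{\eta}+\eta G^2+\frac{\eta\alpha_k^2}{4\delta^2}. \tag{6}$$

The rounds $s,\dots,r-1$ form the $\Delta/2$ pairs $k=s',\dots,r'-1$. Sum (4) over these rounds and apply (6) to each pair. Since $V_{s'}\le D^2$ and $V_{r'}\ge0$,

$$\sum_{t=s}^{r-1}\bigl(\mathbb E[f_t(x_t)]-f_t(x^*)\bigr)\le\frac{D^2}{\eta}+\frac{\eta G^2\Delta}{2}+\frac{\eta L_{[s,r]}}{4\delta^2}+3\delta G\Delta .$$

Round $r$ adds at most $GD$, which proves (1). Finally, $GD\le D^2/\eta+\eta G^2/4$ and $\Delta\ge2$, so (1) implies (2). ∎
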